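\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\bar w}

\title{Deterministic PRAM Hopsets and Approximate Shortest Paths for Undirected Graphs in Nearly Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the parallel computation of $(1+\eps)$-approximate single-source shortest paths in an undirected $n$-vertex graph with positive weights. For constants $\eps,\rho>0$, Elkin and Matar solved this problem deterministically in $(\log n)^{O(1/\rho)}$ time, with $\tilde O(|E|\cdot n^\rho)$ CREW PRAM processors. The work has since been reduced to $\tilde O(|E|)$. However, to our knowledge, no CREW algorithm with polynomially many processors, deterministic or randomized, has improved on the $O(\log^2 n)$ time of repeated matrix squaring.

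For all constants $\eps,\rho>0$, we give a deterministic CREW algorithm with running time $O(\log n\log\log n)$ and $O(|E|\cdot n^\rho)$ processors. This time is optimal up to a factor of $O(\log\log n)$. Within the same bounds, and for every constant $\kappa$, the algorithm builds a $(1+\eps)$-hopset with $O(n^{1+1/\kappa})$ edges and \emph{constant} hopbound.
\end{abstract}

\section{Introduction}

\subsection{Approximate Single-Source Shortest Paths}

Let $G=(V,E,\omega)$ be an undirected $n$-vertex graph with positive weights, and let $s\in V$. In the $(1+\eps)$-SSSP problem one has to find, for every vertex $v$, an $s$--$v$ path of length at most $(1+\eps)d_G(s,v)$. We ask how fast this can be done on a concurrent-read exclusive-write (CREW) PRAM. In this subsection $\eps$ and $\rho$ are positive constants, unless stated otherwise.

Repeated squaring of the weight matrix takes $O(\log^2n)$ time, with cubic work. Cohen \cite{Coh} obtained a randomized algorithm with $\tilde O(|E|n^\rho)$ work and polylogarithmic time. Elkin and Neiman \cite{ENa,ENb} improved its time to $(\log n)^{O(1/\rho)}$, and Elkin and Matar \cite{EM} matched this bound deterministically. Using continuous optimization, Li \cite{Li} and Andoni et al.\ \cite{ASZ} achieved $\tilde O(|E|)$ work and polylogarithmic time with randomization. Rozho\v n et al.\ \cite{RGHZL} then achieved the same deterministically.

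These results determine the work up to polylogarithmic factors, but they leave a gap in the running time. As far as we know, $O(\log^2n)$ has remained the best CREW time with any polynomial number of processors. The lower bound is $\Omega(\log n)$: computing the OR of $n$ bits takes that long \cite{CDR}, and OR reduces to approximating the distance between two vertices joined by $n$ paths, each of length $2$ or $4$.

We close this gap up to a factor of $O(\log\log n)$. Our algorithm is deterministic, and solves $(1+\eps)$-SSSP in
\[
O(\log n\log\log n)\ \text{ CREW time, with }\ O(|E|\cdot n^\rho)\ \text{ processors.}
\]
The weights may be arbitrary positive reals, and are only added and compared. If $\eps$ and $\rho$ tend to zero slowly, the same time bound holds with stretch $1+o(1)$ and $|E|^{1+o(1)}$ processors. Our work exceeds that of \cite{Li,ASZ,RGHZL}; the improvement over those algorithms is in the time.

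Our main subroutine also computes $(1+\eps)$-approximate distances between \emph{all} pairs, for any $\eps\in(0,1]$, in $O(\log n\cdot\log\frac{\log n}{\eps})$ CREW time with $n^{O(1)}$ processors.

\subsection{Hopsets}

A set $H$ of weighted edges is a \emph{$(1+\eps,\beta)$-hopset} for $G$ if
\[
d_G(u,v)\le d^{(\beta)}_{G\cup H}(u,v)\le(1+\eps)d_G(u,v)\qquad\text{for all }u,v\in V,
\]
where $d^{(\beta)}$ is the minimum length of a path with at most $\beta$ edges. Given $H$, a Bellman--Ford exploration with $\beta$ rounds approximates the distances from $s$.

The main theorem of Elkin and Matar \cite[Theorems 3.7 and C.2]{EM} is a deterministic hopset construction. The following table compares it with ours, and with the randomized construction of \cite{ENb}, for constant $\eps,\rho,\kappa$. The two earlier constructions use $\tilde O((|E|+n^{1+1/\kappa})n^\rho)$ processors, and ours uses $O(|E|n^\rho)$.

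\begin{center}
\begin{tabular}{lllll}
\hline
 & Size & Hopbound & Time & Deterministic\\
\hline
\cite{ENb} & $\tilde O(n^{1+1/\kappa})$ & $O(1)$ & $(\log n)^{O(\log\kappa+1/\rho)}$ & no\\
\cite{EM} & $O(n^{1+1/\kappa}\log n)$ & $(\log n)^{O(\log\kappa+1/\rho)}$ & $(\log n)^{O(\log\kappa+1/\rho)}$ & yes\\
Theorem \ref{thm:hopset} & $O(n^{1+1/\kappa})$ & $O(1)$ & $O(\log n\log\log n)$ & yes\\
\hline
\end{tabular}
\end{center}

More generally, for $0<\eps<1$, $2\le\kappa\le\log n$ and $1/\sqrt{\log n}\le\rho\le1/2$, our hopbound is $\beta=O(\ell/\eps)^\ell$ with $\ell=\log\kappa+O(1/\rho)$, and the time is $O((\beta+\log\log n)\log n)$. With concurrent writes the time is $O(\beta\log n)$. The constant in $O(1/\rho)$ is larger than in \cite{EM}, so we claim no improvement when $\eps$ is extremely small.

The construction has two parts. First, we remove the loop over distance scales. In \cite{ENa,ENb,EM} the scales are handled one after another, and each needs explorations with polylogarithmically many hops. We build a single hierarchy $V=A_0\supseteq A_1\supseteq\dots\supseteq A_\ell=\emptyset$. The edges created below level $i$ define a graph on $A_i$ that almost preserves distances. It then suffices to find, approximately, the $k$ nearest vertices of each vertex in this graph, for some $k\le n^{O(\rho)}$.

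The second and main part solves this nearest-vertices problem. The standard method squares the weight matrix $\log k$ times, keeping $k$ entries per row, and takes $\Theta(\log^2k)$ time. But a product need not try every vertex as the midpoint of a path. In a dense region a sparse sample supplies an adequate midpoint, and a product over short lists is fast. We therefore run several threads of products at once. Thread $w$ keeps lists of length $2^w$ into pseudorandom samples, completes a product every $O(w)$ steps, and reads the latest lists of all other threads. We show that every distance has an approximate derivation in which the time spent on slow products can be charged to a drop in the logarithm of the size of a ball. For constant accuracy, the total is $O(\log n\log\log n)$.

\subsection{Path-Reporting Hopsets}

When $\beta\le\log n$, and in particular for constant parameters and large $n$, every edge of our hopset can store a short walk that implements it. The peeling process of \cite{EM} then yields a spanning tree of $G$ that $(1+\eps)$-approximates all distances from $s$ (a $(1+\eps)$-SPT), within the same bounds.

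\subsection{Related Work}

Our hopset follows the hierarchy of Thorup and Zwick \cite{TZ}, whose hopset properties were established in \cite{ENb,HP}. The use of truncated products for nearest vertices and for source detection is well known \cite{SS,LP,CDKL}. Alternating such computations with hitting sets appears in the connectivity algorithm of Nisan et al.\ \cite{NSW}. For distances it appears in the subemulators of \cite{ASZ} and the skeleton graphs of \cite{BCCDL,CQ}, where each level loses a constant factor in the stretch. The halving argument of Section \ref{sec:finish} is similar to the analysis of $k$-nearest hopsets in \cite{BCCDL}.

Concurrent threads with lists of different lengths were used by Chong, Han and Lam \cite{CHL} for minimum spanning trees, and we borrow this idea from them. Our removal of the aspect ratio is in the spirit of \cite{KS}. Our samples combine pairwise independence with an expander walk, as in \cite{BGG}. Repairing a sample to obtain a hitting set is standard; see, e.g., \cite{CDMV}.

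\subsection{Preliminaries}

We assume that $G$ is connected, that vertex IDs lie in $[0,n-1]$, and that $n$ exceeds a suitable absolute constant. Logarithms are to base $2$. The distance to the empty set is $\infty$.

Matrices have entries in $[0,\infty]$, and their rows and columns are indexed by vertices. Minima and inequalities are entrywise, and $(X\otimes Y)(u,v)=\min_x\{X(u,x)+Y(x,v)\}$. A \emph{weight matrix} is a square matrix that is zero on the diagonal and positive elsewhere. We identify it with a graph, so that the power $X^h$ holds the $h$-hop distances. The matrix of all distances is denoted by $X^*$.

Order each row by value, breaking ties by the ID of the column. The \emph{truncation} $[X]_k$ \emph{retains} the first $k$ finite entries of each row (all of them, if there are fewer), and sets the others to $\infty$. Its rows are stored as sorted lists. Clearly $[\min\{X,Y\}]_k=[\min\{[X]_k,[Y]_k\}]_k$, and
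\begin{equation}\label{eq:sandwich}
Z\le Z'\le[Z]_k\quad\Longrightarrow\quad[Z']_k=[Z]_k .
\end{equation}

\begin{lemma}\label{lem:trunc}
Suppose that $(u,v)$ is retained in $[X\otimes Y]_k$, with value $X(u,x)+Y(x,v)$.
\begin{enumerate}
\item The entry $(x,v)$ is retained in $[Y]_k$. Hence $[X\otimes Y]_k=[X\otimes[Y]_k]_k$.
\item If $X,Y$ are weight matrices, then $(u,x)$ is retained in $[X]_k$. Hence $[X\otimes Y]_k=[[X]_k\otimes[Y]_k]_k$.
\end{enumerate}
Moreover, $[X^*]_k=[X^h]_k$ for every weight matrix $X$ and every $h\ge k$.
\end{lemma}

\begin{proof}
Let $Z=X\otimes Y$. A column that precedes $v$ in row $x$ of $Y$ also precedes $v$ in row $u$ of $Z$. For weight matrices, $Z\le X$, and either $x=v$ or $X(u,x)<Z(u,v)$. So a column that precedes $x$ in row $u$ of $X$ precedes $v$ in row $u$ of $Z$. This proves both retention claims, and the identities follow from \eqref{eq:sandwich}. Finally, if $(u,v)$ is retained in $[X^*]_k$, then so is $(u,y)$ for every $y$ on a shortest $u$--$v$ path. This path therefore has fewer than $k$ edges.
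\end{proof}

\paragraph{The Computation Model.}
We use the CREW PRAM \cite{JaJa}, unless stated otherwise. Adding or comparing two weights takes unit time, as does arithmetic on $O(\log n)$-bit integers. In the CRCW variant, several processors may write the same value to a cell simultaneously. Sorting $N$ items takes $O(\log N)$ CREW time with $N$ processors \cite{Cole}. Thus, given $N$ candidate entries for a row, we can keep the best one in each column and truncate the row in $O(\log N)$ time. In particular, a \emph{truncated squaring}, which turns $[X]_k$ into $[X^2]_k$, takes $O(\log k)$ time.

\subsection{Outline}

Section \ref{sec:alg} describes the construction. Section \ref{sec:analysis} analyzes it, and ends with our main results, Theorems \ref{thm:hopset} and \ref{thm:dist}. The nearest-vertices subroutine is developed in Section \ref{sec:tables}, and paths are retrieved in Section \ref{sec:paths}. Appendix \ref{app:sampler} constructs the samples, and Appendix \ref{app:crcw} deals with concurrent writes.

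\section{The Algorithm}\label{sec:alg}

The input consists of $G$ and of parameters $0<\eps<1$, $2\le\kappa\le\log n$ and $1/\sqrt{\log n}\le\rho\le1/2$. We first state the two tools that the algorithm uses.

Let $X$ be a symmetric weight matrix on a set $A\subseteq V$. A \emph{$(k,\xi)$-table} for $X$ is a weight matrix $Y\ge X^*$, with at most $k$ finite entries per row, such that for all $u,v$ with $X^*(u,v)<\infty$,
\begin{equation}\label{eq:table}
Y(u,v)\le(1+\xi)X^*(u,v),\quad\text{or row $u$ of $Y$ has $k$ entries that are at most }(1+\xi)X^*(u,v).
\end{equation}
It suffices to verify \eqref{eq:table} for the pairs retained in $[X^*]_k$. Indeed, for any other pair $(u,v)$, applying \eqref{eq:table} to the $k$ retained pairs of row $u$ gives the second alternative. A row with $k$ finite entries is called \emph{full}.

\begin{theorem}\label{thm:table}
Let $X$ be a symmetric weight matrix on $A\subseteq V$, let $3\le k\le n$, and let $0<\xi\le1$. Given $[X]_k$, a $(k,\xi)$-table for $X$ can be computed deterministically in
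\[
O\Big(\log n+(\log k+\log\log n)\log\frac{\log n}{\xi}\Big)
\]
CREW time, or in $O(\log k)$ CRCW time, with $n(k\log n)^{O(1)}$ processors.
\end{theorem}

The proof is given in Section \ref{sec:tables} and Appendix \ref{app:crcw}. For $k=n$, both alternatives in \eqref{eq:table} bound $Y(u,v)$. This gives the all-pairs result mentioned in the introduction. The second tool is proved in Appendix \ref{app:sampler}.

\begin{lemma}\label{lem:sampler}
For $3\le k\le n$ there is a set of $(k\log n)^{O(1)}$ \emph{seeds} with the following properties. Each seed defines sets $C_{j,e}\subseteq V$, for $1\le j\le q=O(\log k)$ and $0\le e\le\log k$, where $C_{j,0}=V$. For a uniformly random seed:
\begin{enumerate}
\item Each vertex belongs to $C_{j,e}$ with probability at most $2^{1-e}$.
\item Let $\emptyset\ne N\subseteq B\subseteq V$ with $|B|\le k$, and let $e=\max\{0,\lfloor\log|N|\rfloor-2\}$. With probability at least $1-k^{-5}$, there is an index $j$ such that $C_{j,e}\cap N\neq\emptyset$ and $|C_{j,e}\cap B|\le64|B|/|N|$.
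\end{enumerate}
The sets of all seeds can be computed in $O(\log n)$ time with $n(k\log n)^{O(1)}$ processors.
\end{lemma}

\subsection{Constructing $H$}

There are $\ell$ phases, numbered $0,\dots,\ell-1$. Phase $i$ receives a set $A_i$ and a graph $G_i$, which consists of $G$ and the hopset edges created so far. Initially $A_0=V$ and $G_0=G$.

Let $c_1$ be the constant in \eqref{eq:shrink} below, and let $k^*$ and $c$ be sufficiently large absolute constants. Put $K=\lfloor n^{\rho/c}\rfloor$, and note that $K\ge\max\{k^*,\log n\}$. The degree parameters are
\[
k_0=\min\big\{K,\max\{k^*,\lceil n^{1/\kappa}\rceil\}\big\},\qquad
k_{i+1}=\min\Big\{K,\Big\lfloor\frac{k_i^2}{2c_1\log k_i}\Big\rfloor\Big\}.
\]
Let $\ell$ be the least integer with $\prod_{i<\ell}k_i>n^2$. The hop parameters are
\[
t=\lceil6\ell/\eps\rceil,\qquad h_i=(8t+5)^i,\qquad g_i=(4t+2)h_i,\qquad\beta=h_\ell .
\]
Phase $i$ has three steps.

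\paragraph{Exploration.}
Define a symmetric weight matrix on $A_i$ by $X_i(a,b)=d^{(g_i)}_{G_i}(a,b)$. To compute $[X_i]_{k_i}$, start from the $V\times A_i$ matrix that is $0$ at the entries $(a,a)$ and $\infty$ elsewhere. Multiply it on the left by the weight matrix of $G_i$ and truncate to $k_i$ entries per row, $g_i$ times in all. By Lemma \ref{lem:trunc}(1), the rows indexed by $A_i$ now form $[X_i]_{k_i}$.

\paragraph{Interconnection.}
Compute a $(k_i,1/t)$-table $Y_i$ for $X_i$. For each finite entry $Y_i(a,b)$ with $a\ne b$, add to $H$ an undirected edge $(a,b)$ of that weight. This defines $G_{i+1}$.

\paragraph{Selecting $A_{i+1}$.}
Apply Lemma \ref{lem:sampler} with $k=k_i$, and put $e=\lfloor\log k_i\rfloor-2$. Each seed proposes the set $F=A_i\cap\bigcup_jC_{j,e}$, extended by every vertex whose row in $Y_i$ is full but has no finite entry in a column of $F$. Let $A_{i+1}$ be a smallest proposal.

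Since $Y_i(a,a)=0$, every full row has a finite entry in a column of $A_{i+1}$. To bound the size, take $N=B$ to be the columns of the finite entries of a full row. The expected size of a proposal is then at most $|A_i|(16q/k_i+k_i^{-5})$. Hence, for an absolute constant $c_1$,
\begin{equation}\label{eq:shrink}
|A_{i+1}|\le|A_i|\cdot\frac{c_1\log k_i}{k_i}.
\end{equation}

\section{Analysis of the Construction}\label{sec:analysis}

\subsection{Analysis of the Size}

\begin{lemma}\label{lem:size}
We have $|H|\le2nk_0=O(n^{1+1/\kappa})$ and $A_\ell=\emptyset$. Also, $\sum_{i<\ell}\log k_i\le3\log n$ and $\ell\le\log\kappa+O(1/\rho)$.
\end{lemma}

\begin{proof}
Phase $i$ adds at most $|A_i|k_i$ edges. By \eqref{eq:shrink} and the choice of $k_{i+1}$, this quantity drops by a factor of at least $2$ in each phase. This bounds $|H|$.

As $k^*$ is large, the sequence $k_i$ is nondecreasing, and \eqref{eq:shrink} gives $|A_{i+1}|\le|A_i|/\sqrt{k_i}$. Hence $|A_\ell|<1$. The minimality of $\ell$ gives $\prod_{i<\ell}k_i\le n^2K\le n^3$.

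Write $x_i=\log k_i$. As long as $k_{i+1}<K$, we have $x_{i+1}\ge2x_i-\sqrt{x_i}\ge1.5x_i$. Therefore, as long as $k_i<K$,
\[
x_i\ \ge\ 2^ix_0\prod_{j<i}\Big(1-\frac1{2\sqrt{x_j}}\Big)\ \ge\ 2^{i-1}x_0\ \ge\ 2^{i-1}\frac{\log n}{\kappa}.
\]
So $k_i=K$ for $i\ge\log\kappa+1$. After $O(1/\rho)$ further phases the product exceeds $n^2$.
\end{proof}

\subsection{Analysis of the Running Time and Work}

\begin{lemma}\label{lem:time}
The algorithm uses $O(|E|n^\rho)$ processors. It takes $O((\beta+\log\log n)\log n)$ CREW time, or $O(\beta\log n)$ CRCW time.
\end{lemma}

\begin{proof}
Each multiplication in an exploration sorts $O((|E|+|H|)K)$ candidates, in $O(\log n)$ time. There are $\sum_ig_i\le\beta$ such multiplications. Selecting $A_{i+1}$ takes $O(\log n)$ time, with all seeds treated in parallel. By Theorem \ref{thm:table} and Lemma \ref{lem:size}, the total CREW time for the tables is
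\[
O\big(\ell\log n+(\log n+\ell\log\log n)(\log\log n+\log t)\big).
\]
This is within the stated bound, because $\ell=O(\sqrt{\log n})$ and $\ell,\log t\le\beta$. The total CRCW time for the tables is $O(\log n)$.

Since $|H|\le2nK$ and $\log n\le K$, every step uses $|E|K^{O(1)}$ processors, with an absolute constant in the exponent. For large enough $c$ this is $O(|E|n^\rho)$.
\end{proof}

\subsection{Analysis of the Stretch}

The next lemma selects places on a walk where a detour is cheap. It is used here and again in Section \ref{sec:chains}.

\begin{lemma}\label{lem:legs}
Let $P$ be a walk with nonnegative edge lengths and total length $|P|$. Let $r$ map its vertices to $[0,\infty]$, and let $t\ge1$ be an integer. One can split $P$ into \emph{legs}, and \emph{mark} some of the points between consecutive legs, so that:
\begin{enumerate}
\item A leg that starts at $z$ is a single edge, or has length less than $r(z)$.
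\item The marks cut $P$ into portions of at most $4t$ legs each.
\item The sum of $r(z)$ over the marks $z$ is at most $|P|/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $P$ greedily into \emph{jumps}. The jump from the current vertex $z$ is the minimal nonempty prefix of the remaining walk that has length at least $r(z)$. If there is none, the jump is the whole remaining walk. A jump without its last edge is empty or is shorter than $r(z)$, so every jump consists of at most two legs.

Set aside the first and the last jump. Group the others into consecutive blocks of $t$, with fewer than $t$ left over at the end. In each block, mark the starting point $z$ of a shortest jump. Then $r(z)$ is at most the length of the block divided by $t$, which gives (3). Every portion has at most $2t$ jumps, which gives (2).
\end{proof}

By induction on the phases, $Y_i\ge X_i^*\ge d_G$. Thus $H$ does not shorten any distance. For the upper bound, let $\sigma_i=((1+1/t)(1+2/t))^i$.

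\begin{lemma}\label{lem:stretch}
For all $0\le i\le\ell$ and $u,v\in V$, we have $d^{(h_i)}_{G_i}(u,A_i\cup\{v\})\le\sigma_i\,d_G(u,v)$.
\end{lemma}

\begin{proof}
For $i=0$ this holds because $u\in A_0$. Assume it for some $i<\ell$. Apply Lemma \ref{lem:legs} to a shortest $u$--$v$ path in $G$, with $r(z)=d^{(h_i)}_{G_i}(z,A_i)/\sigma_i$.

Consider a leg from $z$ to $z'$ that is not a single edge. Then $\sigma_id_G(z,z')<d^{(h_i)}_{G_i}(z,A_i)$. So the hypothesis gives a $z$--$z'$ path in $G_i$ with at most $h_i$ edges and length at most $\sigma_id_G(z,z')$. Replace the leg by this path. At every mark $z$, insert a detour to $A_i$ and back, with at most $h_i$ edges and length $\sigma_ir(z)$ in each direction. The resulting walk $Q$ has length at most $\sigma_i(1+2/t)d_G(u,v)$. The turning points of the detours lie in $A_i$, and they cut $Q$ into pieces of at most $(4t+2)h_i=g_i$ edges.

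If there are no marks, we are done. Otherwise, let $a$ and $b$ be the first and last turning points. The part of $Q$ between them has length at least $X_i^*(a,b)$. Apply \eqref{eq:table} to $(a,b)$. Under the first alternative, replace this part by the hopset edge $(a,b)$, or delete it if $a=b$. Under the second, row $a$ is full, so it has an entry of value at most $(1+1/t)X_i^*(a,b)$ in a column $a'\in A_{i+1}$. In this case follow $Q$ to $a$ and continue to $a'$.

Either way we reach $A_{i+1}\cup\{v\}$ in $G_{i+1}$, with at most $2g_i+1\le h_{i+1}$ edges and length at most $(1+1/t)|Q|\le\sigma_{i+1}d_G(u,v)$.
\end{proof}

Since $A_\ell=\emptyset$ and $\sigma_\ell\le e^{3\ell/t}\le e^{\eps/2}\le1+\eps$, we obtain our main theorem.

\begin{theorem}\label{thm:hopset}
Let $G=(V,E,\omega)$ be a connected undirected $n$-vertex graph with positive weights. Let $0<\eps<1$, $2\le\kappa\le\log n$ and $1/\sqrt{\log n}\le\rho\le1/2$. A $(1+\eps,\beta)$-hopset with $O(n^{1+1/\kappa})$ edges, where
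\[
\beta=O\Big(\frac{\log\kappa+1/\rho}{\eps}\Big)^{\log\kappa+O(1/\rho)},
\]
can be computed deterministically in $O((\beta+\log\log n)\log n)$ time on a CREW PRAM with $O(|E|n^\rho)$ processors. On a CRCW PRAM the time is $O(\beta\log n)$.
\end{theorem}

Running $\beta$ rounds of Bellman--Ford in $G\cup H$ takes $O(\beta\log n)$ time, with $O(|E|+|H|)$ processors per source. This gives the following.

\begin{theorem}\label{thm:dist}
Under the assumptions of Theorem \ref{thm:hopset}, and within its time bounds, $(1+\eps)$-approximate distances from $p$ given sources to all vertices can be computed deterministically with $O(|E|n^\rho+p(|E|+n^{1+1/\kappa}))$ processors. For one source, $O(|E|n^\rho)$ processors suffice.
\end{theorem}

For constant $\eps,\rho,\kappa$, the hopbound is constant. The time is then $O(\log n\log\log n)$ on a CREW PRAM and $O(\log n)$ on a CRCW PRAM. For $1/\eps=1/\rho=\kappa=\lceil\sqrt{\log\log\log n}\,\rceil$ we have $\beta=o(\log\log n)$. So $O(\log n\log\log n)$ CREW time also suffices for stretch $1+o(1)$ with $|E|^{1+o(1)}$ processors.

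\section{Computing the Tables}\label{sec:tables}

In this section we prove the CREW bound of Theorem \ref{thm:table}.

\subsection{Eliminating the Dependence on the Aspect Ratio}\label{sec:pre}

First replace $X$ by the undirected graph formed by the entries of $[X]_k$, which has at most $nk$ edges. By \eqref{eq:sandwich} and Lemma \ref{lem:trunc}, this changes neither $[X]_k$ nor $[X^*]_k$, and it does not decrease $X^*$. So a table for the new matrix is also a table for the old one. From now on, let $D=X^*$ for the new matrix. A \emph{ball} is a set $B(x,\mu)=\{y\in A: D(x,y)\le\mu\}$.

Compute a minimum spanning forest $F$ of $X$. This takes $O(\log n)$ deterministic time with a linear number of processors \cite{CHL}. No edge on the path between $x$ and $y$ in $F$ is heavier than $D(x,y)$. Hence $\widehat X=\min\{X,F^*\}$ satisfies
\begin{equation}\label{eq:crude}
\widehat X^*=D\qquad\text{and}\qquad D\le\widehat X\le nD .
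\end{equation}

We only need $[\widehat X]_k$. Root the trees of $F$ by the Euler tour technique \cite{JaJa}. By pointer jumping, join every vertex to its $2^j$-th ancestor for all $j$, using the tree distance as the weight. In the resulting undirected graph, every distance of $F$ is attained by a path of at most $2\lceil\log n\rceil$ edges. So $O(\log\log n)$ truncated squarings give $[F^*]_k$, and from it we get $[\widehat X]_k$. The total time is $O(\log n+\log k\log\log n)$.

\subsection{The Threads}

The following process is run for all seeds of Lemma \ref{lem:sampler} in parallel. Fix a seed, and let $\cC$ be the collection of the $O(\log^2k)$ sets $C_{j,e}\cap A$. Note that $A\in\cC$.

Let $w_0$ be the least power of two with $w_0\ge\max\{12,\log\log n\}$. Let $\bw$ be the least power of two with $\bw\ge\max\{2w_0,\log k\}$. A \emph{width} is a power of two between $w_0$ and $\bw$. For every $C\in\cC$ and every width $w$ we keep an $A\times C$ matrix $M_{C,w}$, with at most $2^w$ finite entries per row. It is initialized by restricting $[\widehat X]_k$ to the columns in $C$ and truncating to $2^w$ entries.

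There is one thread for each width $w$, and it repeats the following \emph{round}.
\begin{enumerate}
\item Copy the first $2^w$ entries of each row of every matrix $M_{C,w'}$. From the copies compute $Z_C=[\min_{w'}M_{C,w'}]_{2^w}$, for every $C\in\cC$.
\item For every $C'\in\cC$, set
\[
M_{C',w}\ \leftarrow\ \Big[\min\Big\{Z_{C'},\ \min_{C\in\cC}Z_C\otimes Z_{C'}\Big\}\Big]_{2^w}.
\]
\end{enumerate}
Each row is selected from $4^w(\log n)^{O(1)}=2^{O(w)}$ candidates. So a round can be made to last exactly $c_0w$ steps, for an absolute constant $c_0$. The copying takes place in the first step of the round, and $M_{C',w}$ is overwritten in the last. All round lengths are multiples of $c_0w_0$, so these accesses never coincide. All threads for all seeds use $n(k\log n)^{O(1)}$ processors.

By the triangle inequality, every entry $(x,y)$ that is ever computed is at least $D(x,y)$. Hence, in a matrix with column set $C$,
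\begin{equation}\label{eq:safe}
\text{if }|C\cap B(x,\mu)|\le2^w,\text{ then truncation to $2^w$ entries retains all values at most $\mu$ in row $x$.}
\end{equation}
We say that a triple $(x,y,\mu)$ is \emph{known in $C$} if, for some width $w$, the value $\mu_0=M_{C,w}(x,y)$ satisfies $\mu_0\le\mu$ and $|C\cap B(x,\mu_0)|\le2^w$. By \eqref{eq:safe}, a known triple stays known.

\begin{lemma}\label{lem:product}
Suppose that $(x,a,\mu)$ is known in $C$ and $(a,y,\mu')$ is known in $C'$. Let $w$ be a width such that each of $C$ and $C'$ has at most $2^w$ vertices in $B(x,\mu+\mu')$. Then $(x,y,\mu+\mu')$ is known in $C'$ at most $2c_0w$ steps later.
\end{lemma}

\begin{proof}
Thread $w$ performs a complete round during these steps. Both $B(x,\mu)$ and $B(a,\mu')$ lie in $B(x,\mu+\mu')$. By \eqref{eq:safe}, this round has $Z_C(x,a)\le\mu$ and $Z_{C'}(a,y)\le\mu'$, and the resulting entry $(x,y)$ survives the final truncation.
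\end{proof}

We set
\[
\delta=\frac{\xi}{100\bw},\qquad\eta=\frac{\delta}{2\bw},\qquad t'=\lceil32/\eta\rceil,\qquad
h=\max\big\{2+8t'\lceil\log n\rceil,\ |\cC|2^{w_0}+1\big\},
\]
where the sets in $\cC$ are counted with multiplicity. Then $\log h=O(\log\frac{\log n}{\xi})$, and $(1+\delta)^{26\bw}\le1+\xi/3<2$. From now on we measure time in \emph{units} of $2c_0\lceil\log h\rceil$ steps. The threads are stopped after $26\bw$ units, which is within the time bound of Theorem \ref{thm:table}.

\subsection{Links and Chains}\label{sec:chains}

We now describe the approximate shortest paths that the threads will assemble. Fix arbitrary sets $L_{w_0}\subseteq L_{2w_0}\subseteq\dots\subseteq L_{\bw}=A$. Each of the following objects leads from one vertex to another and has a finite weight. When objects are concatenated their weights add up, and the vertices at which they meet are called \emph{junctions}.
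\begin{itemize}
\item A \emph{$w$-stride} is a pair $(x,y)$ with $2D(x,y)<D(x,L_w)$. Its weight is $D(x,y)$.
\item A \emph{$\bw$-link} is a pair $(x,y)$, possibly with $x=y$. Its weight is $\widehat X(x,y)$.
\item For $w<\bw$, a \emph{$w$-link} is a concatenation of between $1$ and $h$ \emph{parts}, with junctions in $L_{2w}$. Each part is a $2w$-link or a $w$-stride.
\item A \emph{$w$-chain} is a concatenation of one or more $w$-links, with junctions in $L_w$.
\end{itemize}
The weight of an object is at least the distance between its ends. Note that a $\bw$-link is also a $w$-link for every $w$.

\begin{lemma}\label{lem:chain}
For every width $w$ and all $x,y$ with $D(x,y)<\infty$, there is a $w$-chain from $x$ to $y$ of weight at most $(1+\delta)D(x,y)$.
\end{lemma}

\begin{proof}
A shortest path in $\widehat X$ is a $\bw$-chain of stretch $1$. Suppose that all pairs at finite distance have $2w$-chains of stretch at most $\sigma$, where $1\le\sigma\le2$. We show that they have $w$-chains of stretch at most $(1+\eta)\sigma$. This suffices, as there are fewer than $\bw$ widths and $(1+\eta)^{\bw}\le1+\delta$.

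Let $\lambda_0=n$ and $\lambda_j=\sigma+\eta\lambda_{j-1}/4$. We prove the following claim by induction on $j$.
\begin{quote}
Any $x,y$ at finite distance are joined by a concatenation of $2w$-links and $w$-strides, with junctions in $L_{2w}$ and weight at most $\lambda_jD(x,y)$. It can be cut at some junctions in $L_w$ so that the first and the last piece have at most $1+4t'j$ parts each, and every piece has at most $2(1+4t'j)$ parts.
\end{quote}
For $j=0$, use the single link $(x,y)$ and \eqref{eq:crude}.

For $j>0$, take a $2w$-chain from $x$ to $y$ of stretch at most $\sigma$, and view its links as the edges of a walk. Apply Lemma \ref{lem:legs} to it, with parameter $t'$ and $r(z)=D(z,L_w)/2$. The ends of a leg that is not a single link form a $w$-stride of no greater weight. Replace the leg by this stride.

Every mark $z$ is a junction of the chain, so $z\in L_{2w}$. Let $p$ be a nearest vertex of $L_w$ to $z$. Insert at $z$ the concatenations that the claim for $j-1$ provides from $z$ to $p$ and from $p$ to $z$. Keep their cuts, and cut also at $p$. The distances $D(z,p)$ sum to at most $2\sigma D(x,y)/t'$. So the total weight is at most $(\sigma+4\sigma\lambda_{j-1}/t')D(x,y)\le\lambda_jD(x,y)$.

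A new piece consists of at most $4t'$ legs and at most two end pieces of inserted concatenations. The first and the last piece contain at most one such end piece each. All other pieces are inherited. This proves the claim.

For $j=\lceil\log n\rceil$, every piece has at most $h$ parts, and so it is a $w$-link. The stretch is at most
\[
\lambda_j\le\frac{\sigma}{1-\eta/4}+n(\eta/4)^j\le\sigma(1+\eta/2)+\eta/2\le(1+\eta)\sigma.\qedhere
\]
\end{proof}

\subsection{Analysis of the Threads}

Fix a set $S\subseteq A$ with $|S|<k$. A seed is \emph{good for $S$} if, for every two balls $N\subseteq B\subseteq S$, some $C\in\cC$ meets $N$ and satisfies $|C\cap B|\le64|B|/|N|$. Fewer than $k^2$ distinct balls are contained in $S$. By Lemma \ref{lem:sampler} and a union bound over pairs of balls, a good seed exists.

The next lemma is the core of the proof. It bounds the time needed to learn a distance linearly in the logarithm of the size of the surrounding ball.

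\begin{lemma}\label{lem:main}
Let the seed be good for $S$. Let $0\le\nu\le\bw$ be an integer, let $w\ge2w_0$ be a width, and put
\[
\theta=\theta(\nu,w)=4\bw+20\nu+2w,\qquad\gamma=(1+\delta)^\theta .
\]
Suppose that $D(u,v)<\infty$, and that the ball $\cB=B(u,\gamma D(u,v))$ is contained in $S$ and has at most $2^\nu$ vertices. Then at time $\theta$ the triple $(u,v,\gamma D(u,v))$ is known in every $C\in\cC$ with $v\in C$ and $|C\cap\cB|\le2^w$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. Note that $\theta\le26\bw$, so $\gamma<2$. Put $\tau=4\bw+20\nu$ and $\gamma'=\gamma/(1+\delta)$. Every use of the induction hypothesis has stretch at most $\gamma'$.

\medskip\noindent\textbf{Choosing the chain.}
Call $C\in\cC$ \emph{$b$-light} if $|C\cap\cB|\le2^b$, and let $L_b$ be the union of the $b$-light sets. These unions are nested, and $L_{\bw}=A$. For every width $b$,
\begin{equation}\label{eq:drop}
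\text{a ball $N\subseteq\cB$ that avoids $L_b$ has at most $2^{\nu-b/2}$ vertices.}
\end{equation}
Indeed, some $C$ meets $N$ and has $|C\cap\cB|\le64\cdot2^\nu/|N|$. This $C$ is not $b$-light. So $|N|<2^{\nu+6-b}$, and \eqref{eq:drop} follows from $b\ge12$.

By Lemma \ref{lem:chain}, there is a $(w/2)$-chain from $u$ to $v$, with respect to the sets $L_b$, of weight at most $(1+\delta)D(u,v)$. After deleting closed portions, we may assume that the junctions between its links are distinct. Expand all links recursively, and consider any contiguous portion of the result, from $x$ to $y$ and of weight $\mu$. Then $D(u,x)+\gamma'\mu\le\gamma D(u,v)$, and so
\begin{equation}\label{eq:inside}
B(x,\gamma'\mu)\subseteq\cB .
\end{equation}

Call such a portion \emph{$b$-ready} if $(x,y,\gamma'\mu)$ is known in every $b$-light set that contains $y$. A $2b$-ready portion is also $b$-ready. Let $b$ be a width, and suppose that two adjacent portions are $b$-ready and that their junction lies in $L_b$. By \eqref{eq:inside} and Lemma \ref{lem:product}, their concatenation is $b$-ready $2c_0b$ steps later. Merging along a balanced binary tree gives:
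\begin{quote}
$(\ast)$ If at most $h$ consecutive portions are $b$-ready and their junctions lie in $L_b$, then their concatenation is $b$-ready $b$ time units later.
\end{quote}

\noindent\textbf{The links are ready early.}
We claim that every $b$-link in the expansion is $2b$-ready at time $\tau-4b$. We use downward induction on the width $b$.

Let $(x,y)$ be a $\bw$-link. By \eqref{eq:inside}, the ball $B(x,\widehat X(x,y))$ has fewer than $k\le2^{\bw}$ vertices. So the entry is retained in $[\widehat X]_k$, and it is known from the start in every $C$ that contains $y$. Also, $\tau-4\bw\ge0$.

Now let $b<\bw$, and consider the parts of a $b$-link. Those that are $2b$-links are $2b$-ready at time $\tau-8b$. Let $(x,y)$ be a part that is a $b$-stride. The ball $B(x,\gamma'D(x,y))$ lies in $\cB$ by \eqref{eq:inside}, and it avoids $L_b$ because $\gamma'<2$. By \eqref{eq:drop} it has at most $2^{\nu-b/2}$ vertices; in particular, $\nu\ge b/2$. Since
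\[
\theta(\nu-b/2,\,2b)=\tau-6b<\theta,
\]
we may apply the lemma to $(x,y)$ with parameters $(\nu-b/2,2b)$. The ball of this application lies in $B(x,\gamma'D(x,y))\subseteq\cB$, so every $2b$-light set has at most $2^{2b}$ vertices in it. Thus the stride is $2b$-ready at time $\tau-6b$. By $(\ast)$ with width $2b$, the whole link is $2b$-ready at time $\tau-6b+2b=\tau-4b$. This proves the claim.

\medskip\noindent\textbf{Joining the links.}
By the claim, all links of our $(w/2)$-chain are $w$-ready at time $\tau$. If there is only one link, we are done. Otherwise there are two cases.

\textbf{Case 1:} $w=2w_0$. The junctions are distinct vertices of $L_{w_0}\cap\cB$, so the chain has at most $|\cC|2^{w_0}+1\le h$ links. By $(\ast)$, it is $w$-ready at time $\tau+w\le\theta$.

\textbf{Case 2:} $w>2w_0$. Let $a$ be the last junction, and let $C_a$ be a $(w/2)$-light set that contains it. The weight of the chain up to $a$ is at least $D(u,a)$, so $B(u,\gamma'D(u,a))\subseteq\cB$. Apply the lemma to $(u,a)$ with parameters $(\nu,w/2)$. It shows that $(u,a,\gamma'D(u,a))$ is known in $C_a$ at time $\tau+w$. Combine this triple with the last link by Lemma \ref{lem:product}, using width $w$. The result has value at most $\gamma D(u,v)$, and it is known by time $\tau+2w=\theta$ in every $w$-light set that contains $v$.
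\end{proof}

\subsection{Completing the Table}\label{sec:finish}

Let $T$ be the minimum of the final matrices $M_{A,w}$, over all widths and all seeds. Let $R(u)$ be the largest finite entry in row $u$ of $[D]_k$. The set $S=\{x:D(u,x)<R(u)\}$ has fewer than $k$ vertices. Lemma \ref{lem:main}, applied to a good seed for $S$ with $\nu=w=\bw$ and $C=A$, gives
\begin{equation}\label{eq:inner}
T(u,v)\le(1+\xi/3)D(u,v)\qquad\text{whenever }2D(u,v)<R(u).
\end{equation}

It remains to reach the other retained vertices. Let $Z=\min\{\widehat X,T\}$, let $J=\lceil\log(2n/\xi)\rceil$, and let $h'$ be the least power of two that exceeds $2J$. The output is $Y=[Z^{h'}]_k$. We obtain $[Z]_k$ in $O(\log n)$ time, and then $Y$ by $O(\log\frac{\log n}{\xi})$ truncated squarings. Clearly $Y\ge D$.

Let $(u,v)$ be retained in $[D]_k$, and fix a shortest $u$--$v$ path in $\widehat X$. For every $y$ on this path, Lemma \ref{lem:trunc}(1) applied to $D=D\otimes D$ shows that $D(y,v)\le R(y)$. From a vertex $y\ne v$, move to the last vertex $y'$ of the path with $2D(y,y')<D(y,v)$, using \eqref{eq:inner}. Then traverse one more edge of the path. These two edges of $Z$ at least halve the distance to $v$.

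After at most $J$ repetitions, the remaining distance is at most $\xi D(u,v)/(2n)$. By \eqref{eq:crude}, one edge of weight at most $\xi D(u,v)/2$ completes the walk. Hence $Z^{h'}(u,v)\le(1+\xi)D(u,v)$. Either this entry is retained in $Y$, or row $u$ of $Y$ has $k$ entries that are no larger. This is \eqref{eq:table}, and the CREW part of Theorem \ref{thm:table} is proved.

\section{Path-Reporting Hopsets}\label{sec:paths}

In this section we assume that $\beta\le\log n$. Then $t$ and all $g_i$ are at most $\log n$ as well.

\begin{lemma}\label{lem:memory}
Every edge added in phase $i$ can be given a walk in $G_i$ with the same ends, the same weight, and $K^{O(1)}$ edges. This takes $O(\log n)$ additional time per phase, with $|E|K^{O(1)}$ processors.
\end{lemma}

\begin{proof}
We keep all intermediate lists. Every entry formed as a sum records its two summands. An entry of $[X_i]_{k_i}$ can then be traced back, in $g_i$ steps, to a walk of at most $g_i$ edges in $G_i$. It remains to expand each table entry into $K^{O(1)}$ such entries, possibly reversed.

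Consider first exact lists $[Z^*]_k$, for a weight matrix $Z$. By Lemma \ref{lem:trunc}, every retained pair $(u,v)$ with $u\ne v$ has a predecessor $x\ne v$ with $[Z^*]_k(u,x)+[Z]_k(x,v)=Z^*(u,v)$. We find such predecessors in parallel. Pointer jumping then lists the paths, each of fewer than $k$ edges. This handles the CRCW table, which is $[X^*]_k$, and also the entries of $[F^*]_k$ in Section \ref{sec:pre}.

An entry of the CREW table is the root of a binary tree of additions, whose leaves are entries of $[\widehat X]_k$. The threads run for $O(\bw\log h)$ steps, and every round lasts at least $w_0$ steps. Since $\xi=1/t\ge1/\log n$, we have $\log h=O(w_0)$. So the tree has depth $O(\bw)=O(\log K)$, including the final squarings. We assign one processor to each of the $K^{O(1)}$ possible root-to-leaf paths, and compact the leaves by prefix sums.
\end{proof}

We now apply the peeling process of \cite{EM}. It maintains labels $d(v)$, with $d(s)=0$, and a parent edge $(p(v),v)$ for each $v\neq s$, such that
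\begin{equation}\label{eq:peel}
d(p(v))+\omega(p(v),v)\ \le\ d(v)\ \le\ (1+\eps)d_G(s,v).
\end{equation}
Here $\omega$ also denotes the weights of hopset edges. The Bellman--Ford exploration establishes \eqref{eq:peel} with parent edges in $G_\ell=G\cup H$.

For $i=\ell-1,\dots,0$, replace each parent edge $(p(v),v)$ by its walk in $G_i$. An edge of $G_i$ is its own walk. Each occurrence of a vertex $x$ on the walk, except the starting one, generates an offer to $x$. The offer consists of the preceding edge, and of the value $d(p(v))$ plus the length of the prefix up to $x$. Each $x\ne s$ adopts its smallest offer. Prefix sums and sorting implement this iteration in $O(\log n)$ time.

No label increases, since the walk of the old parent edge of $x$ offers at most $d(x)$. The new label of the predecessor in an adopted offer is at most its own value on that walk. So \eqref{eq:peel} is preserved. At the end, all parent edges belong to $G$. Labels strictly decrease toward parents, so these edges form a tree rooted at $s$. In this tree, the distance from $s$ to $v$ is at most $d(v)$. With $c$ large enough, we conclude:

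\begin{theorem}\label{thm:tree}
Under the assumptions of Theorem \ref{thm:hopset}, if $\beta\le\log n$, then a $(1+\eps)$-SPT of $G$ can be computed deterministically within the bounds of that theorem. In particular, for constants $\eps,\rho>0$, this takes $O(\log n\log\log n)$ CREW time, or $O(\log n)$ CRCW time, with $O(|E|n^\rho)$ processors.
\end{theorem}

\appendix

\section{The Sample Space}\label{app:sampler}

We prove Lemma \ref{lem:sampler}, using two known facts. For every $p$, the Margulis--Gabber--Galil graph on $\mathbb Z_p^2$ is $8$-regular, has neighbors given by fixed affine maps, and has normalized nontrivial eigenvalues of absolute value at most $5\sqrt2/8<0.9$ \cite[Theorem 8.2]{HLW}. Consequently, a random walk of $q$ vertices from a uniform start stays inside a given set of density at most $1/2$ with probability at most $0.95^{q-1}$ \cite[Theorem 4.17]{Vad}.

Let $p$ be a prime between $k^7\lceil\log n\rceil$ and twice that number. Choose $q=O(\log k)$ with $0.95^{q-1}\le k^{-5}/2$. A seed consists of an element $z\in\mathbb Z_p$ and a walk $(a_1,b_1),\dots,(a_q,b_q)$ in this graph. There are $p^38^{q-1}=(k\log n)^{O(1)}$ seeds. Let $\phi_z(v)\in\mathbb Z_p$ be the value at $z$ of the polynomial whose coefficients are the bits of the ID of $v$. Define
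\[
C_{j,e}=\big\{v\in V:\ (a_j\phi_z(v)+b_j)\bmod p\ <\ p/2^e\big\}.
\]
Each pair $(a_j,b_j)$ is uniform. So a vertex belongs to $C_{j,e}$ with probability $\pi=\lceil p/2^e\rceil/p\in[2^{-e},2^{1-e}]$. This proves (1).

For (2), if $|N|<8$ then $e=0$, and $C_{j,0}=V$ has the required properties. Otherwise $4/|N|\le\pi\le16/|N|$. The map $\phi_z$ fails to be injective on $N$ with probability at most $\binom k2\lceil\log n\rceil/p\le k^{-5}/2$. Fix a $z$ for which it is injective. For a uniform pair $(a,b)$, the vertices of $N$ are then sampled pairwise independently. By Chebyshev's inequality, the sample misses $N$ with probability at most $1/(\pi|N|)\le1/4$. By Markov's inequality, it has more than $64|B|/|N|$ vertices in $B$ with probability at most $1/4$. So at most half of the pairs fail, and the walk visits only failing pairs with probability at most $k^{-5}/2$. This proves (2).

The prime is found by testing all candidates and all divisors in parallel. A single processor evaluates $\phi_z(v)$ and follows the walk in $O(\log n)$ steps.

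\section{Tables with Concurrent Writes}\label{app:crcw}

The matrix $[X^*]_k$ is a $(k,0)$-table. By Lemma \ref{lem:trunc}, it suffices to perform each of $\lceil\log k\rceil$ squarings in constant CRCW time, and to sort the rows at the end. We compact rows by hashing modulo a small integer, as in \cite{Rag}.

Each row is stored in an unsorted array of $b=k^4$ cells. After $j$ squarings, the stored matrix $Z'$ satisfies $Z\le Z'\le[Z]_k$, where $Z=X^{2^j}$. By Lemma \ref{lem:trunc} and \eqref{eq:sandwich}, this is preserved if we square $Z'$ and keep at least the first $k$ finite entries of each row.

The candidates for a row occupy an array of $b^2$ positions. By comparing all pairs, we keep one best candidate in each column. For every surviving candidate $f$ and every modulus $m\le b$, we test whether $f$ and the survivors that precede it in the row order have distinct positions modulo $m$. We choose the last $f$ that passes for some $m$, and the least such $m$. These survivors are then written to the cells given by their positions modulo $m$. All this takes constant time with $k^{O(1)}$ processors per row.

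It remains to show that any set of at most $k$ positions passes for some $m\le b$. Otherwise $\operatorname{lcm}(1,\dots,b)$ would divide the product of their pairwise differences, which is at most $k^{4k^2}$. But $\operatorname{lcm}(1,\dots,b)\ge2^b$ for $b\ge7$ \cite{Nair}, and $2^{k^4}>k^{4k^2}$ for $k\ge3$. This completes the proof of Theorem \ref{thm:table}.

\begin{thebibliography}{99}\small

\bibitem{ASZ} A. Andoni, C. Stein, and P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. In \emph{STOC}, 2020.

\bibitem{BGG} M. Bellare, O. Goldreich, and S. Goldwasser. Randomness in interactive proofs. \emph{Comput. Complexity}, 3:319--354, 1993.

\bibitem{BCCDL} H. D. Bui, S. Chandra, Y.-J. Chang, M. Dory, and D. Leitersdorf. Improved all-pairs approximate shortest paths in congested clique. In \emph{PODC}, 2024.

\bibitem{CDKL} K. Censor-Hillel, M. Dory, J. H. Korhonen, and D. Leitersdorf. Fast approximate shortest paths in the congested clique. In \emph{PODC}, 2019.

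\bibitem{CQ} Y.-J. Chang and S. Quek. Improved massively parallel shortest path computation. arXiv:2610.16787, 2026.

\bibitem{CDMV} K. Cho, M. Dory, Y. Maus, and T. de Vos. Deterministic distance approximation in MPC via improved hitting sets. arXiv:2606.03674, 2026.

\bibitem{CHL} K. W. Chong, Y. Han, and T. W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. \emph{J. ACM}, 48(2):297--323, 2001.

\bibitem{Coh} E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. \emph{J. ACM}, 47(1):132--166, 2000.

\bibitem{Cole} R. Cole. Parallel merge sort. \emph{SIAM J. Comput.}, 17(4):770--785, 1988.

\bibitem{CDR} S. Cook, C. Dwork, and R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. \emph{SIAM J. Comput.}, 15(1):87--97, 1986.

\bibitem{EM} M. Elkin and S. Matar. Deterministic PRAM approximate shortest paths in polylogarithmic time and slightly super-linear work. In \emph{SPAA}, 2021. Theorem numbers refer to arXiv:2009.14729.

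\bibitem{ENa} M. Elkin and O. Neiman. Hopsets with constant hopbound, and applications to approximate shortest paths. \emph{SIAM J. Comput.}, 48(4):1436--1480, 2019.

\bibitem{ENb} M. Elkin and O. Neiman. Linear-size hopsets with small hopbound, and constant-hopbound hopsets in RNC. In \emph{SPAA}, 2019.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{HP} S.-E. Huang and S. Pettie. Thorup--Zwick emulators are universally optimal hopsets. \emph{Inf. Process. Lett.}, 142:9--13, 2019.

\bibitem{JaJa} J. J\'aJ\'a. \emph{An Introduction to Parallel Algorithms}. Addison-Wesley, 1992.

\bibitem{KS} P. N. Klein and S. Subramanian. A randomized parallel algorithm for single-source shortest paths. \emph{J. Algorithms}, 25(2):205--220, 1997.

\bibitem{LP} C. Lenzen and D. Peleg. Efficient distributed source detection with limited bandwidth. In \emph{PODC}, 2013.

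\bibitem{Li} J. Li. Faster parallel algorithm for approximate shortest path. In \emph{STOC}, 2020.

\bibitem{Nair} M. Nair. On Chebyshev-type inequalities for primes. \emph{Amer. Math. Monthly}, 89(2):126--129, 1982.

\bibitem{NSW} N. Nisan, E. Szemer\'edi, and A. Wigderson. Undirected connectivity in $O(\log^{1.5}n)$ space. In \emph{FOCS}, 1992.

\bibitem{Rag} P. Ragde. The parallel simplicity of compaction and chaining. \emph{J. Algorithms}, 14(3):371--380, 1993.

\bibitem{RGHZL} V. Rozho\v n, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. In \emph{STOC}, 2022.

\bibitem{SS} H. Shi and T. H. Spencer. Time-work tradeoffs of the single-source shortest paths problem. \emph{J. Algorithms}, 30(1):19--32, 1999.

\bibitem{TZ} M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. In \emph{SODA}, 2006.

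\bibitem{Vad} S. P. Vadhan. Pseudorandomness. \emph{Found. Trends Theor. Comput. Sci.}, 7(1--3):1--336, 2012.

\end{thebibliography}
\end{document}
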